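# Truthful Online Worker Selection under Arbitrary Losses: Properness Is Necessary Unless Verification Is Batched

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform that repeatedly hires one of $N$ forecasting workers wants to do as well as the best worker's beliefs, while each worker wants to be hired as often as possible. Existing no-regret mechanisms for this problem assume a proper loss. What is achievable for other losses, a question raised by Roughgarden and Schrijvers in 2017, has remained open in this model. We answer it for every continuous loss on $K$ outcomes. When each forecast is verified before the next is made, the best competitive ratio over all mechanisms and equilibria equals the best factor by which a proper score approximates the loss. Hence an admissible loss permits vanishing regret if and only if it is proper. For the absolute loss, the ratio is $1/\ln 2$ for every $K$. When forecasts are verified in batches of $m$, we give an exactly truthful mechanism for any loss with regret $\mathcal O(T\sqrt{K/m})+o(T)$ over $T$ batches, and we prove that the order $T/\sqrt m$ is optimal. Both mechanisms build on the affine weight update of Hao and Duan. The second also applies it inside each batch, with imaginary step sizes.

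## I. Introduction

Crowdsourcing platforms rely on workers to forecast traffic, channel occupancy, or the correct answer to a prompt. Workers with good records are hired more often, so a worker may distort today's report to improve his future prospects. A growing literature designs learning algorithms that remove this incentive [1]–[5].

However, its no-regret guarantees require a *proper* loss, whose expectation is minimized by reporting one's belief. Many losses are not proper. One example is the absolute loss, which is the error rate of an answer sampled from the forecast. Another is the loss of a fixed decision rule that does not best-respond to the forecast.

Roughgarden and Schrijvers [2] asked what can be guaranteed for such losses, and whether selfishness makes learning strictly harder. Their answers concern the binary absolute loss, one class of weight-update algorithms, and workers who value unnormalized weights. Later work adopted the model in which workers value being selected [3]–[5]. In that model we know of no result for any improper loss. This leads to our first question:

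- *Q1. For a given loss, what is the best guarantee that any mechanism can give against forward-looking workers?*

We will show that linear regret is unavoidable for every admissible improper loss. The proof uses the fact that a worker sees each outcome before making his next forecast. In the model of Hao and Duan [1], by contrast, workers answer many prompts before any of them is verified. This suggests a second question:

- *Q2. Does batched verification make every loss learnable under exact truthfulness, and at what rate?*

Both questions are difficult because the best worker under an improper loss may be badly miscalibrated. The platform must eventually hire him, yet no calibrated worker may gain by imitating him.

Our tool is the key idea of [1]. Replacing an exponential factor $e^{-\alpha x}$ by the affine factor $1-\alpha x$ costs only a second-order error, and it lets expectations pass through the weight exactly. Our contributions are the following.

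- *An exact characterization for every loss.* With one prompt per slot, ratio $c$ is achievable for all $N$ if and only if some proper score lies above the Bayes risk and below $c$ times the loss (Theorem 1). The lower bound covers all mechanisms, including history-dependent and untruthful ones.
- *The absolute loss on any number of outcomes.* We construct an optimal score in closed form. Its ratio is $1/\ln2\approx1.443$ for every $K$ (Theorem 2), whereas the standard reductions to proper losses cannot beat $2$.
- *Extension to batched verification.* With $m$ prompts per slot, every loss admits an exactly truthful mechanism with long-run average regret $\mathcal O(\sqrt{K/m})$ (Theorem 3). For the absolute loss, $\Omega(1/\sqrt m)$ is unavoidable (Theorem 4).

Section II discusses earlier work, and Section III sets up the game. Section IV examines two benchmarks. Sections V and VI answer Q1 and Q2, and Section VII concludes. Deferred proofs are in the appendices.

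## II. Related Work

*Affine weight updates.* The update $w\leftarrow w(1-\alpha x)$ is the Prod algorithm [6]. Roughgarden and Schrijvers [2] showed that a multiplicative update is truthful for weight-maximizing experts exactly when its factor is a proper scoring rule. For the binary absolute loss they obtained ratios $2+\sqrt2$ (deterministic) and $2.62$ (randomized), and they ruled out vanishing regret within their class of algorithms. Hao and Duan [1] use the affine update for long-lived workers with several prompts per slot. They consider only the squared loss.

*Workers who value being selected.* Freeman et al. [3] obtained vanishing regret for myopic workers. Frongillo et al. [4] handled forward-looking workers with approximate truthfulness. Komiyama et al. [5] achieved exact truthfulness, building on the event lotteries of Witkowski et al. [7]. All of these works assume a proper loss. We borrow from [5] the device of drawing one random worker per slot and giving him a Bernoulli penalty.

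*Sequential versus batch elicitation.* A similar contrast is known for calibration measures. Exact truthfulness is possible in a batch [8], but sequentially it conflicts with completeness and soundness [9]. Those results evaluate a single forecaster and do not concern hiring or regret. Our lower bound is a payoff-equivalence argument in the tradition of Savage [10] and Myerson [11], applied one slot at a time.

*Other techniques.* Estimating a nonsmooth function through a trigonometric approximation goes back to Lepski et al. [12]. The running account in Section VI resembles Chassang's calibrated contracts [13]. Our gradual switch between two predictors is in the spirit of [14].

## III. System Model and Problem Formulation

### A. System Model

There are $N\ge2$ workers and $T$ time slots. Each slot has $m$ prompts, and each prompt has an outcome in $[K]$, where $K\geq 2$. Let $\Delta$ be the set of distributions on $[K]$, and let $\ell:\Delta\times[K]\to[0,1]$ be a continuous loss. The *absolute loss* is $\ell(q,y)=1-q(y)$.

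A belief or prediction for a slot is an element of $\Delta^m$, which we identify with a product distribution on $[K]^m$. The loss in a slot is the average $\ell(q,y)=\frac1m\sum_j\ell(q_j,y_j)$. For any function $s(r,y)$, write $s(r,b)=\mathbb E_{y\sim b}\,s(r,y)$. The *Bayes risk* is
$$H(b)=\min_q\ell(q,b).$$
A score $s$ is *proper* if $s(b,b)\le s(r,b)$ for all $b,r\in\Delta^m$, so lower scores are better.

Slot $t$ has three stages.

1) *Stage I. Hiring and reporting.* The platform hires a worker $I_t$ based on the past. Every worker $i$ then privately learns his belief $b_i^t\in\Delta^m$ and sends a private message $r_i^t$.

2) *Stage II. Prediction.* The platform chooses $q^t\in\Delta^m$ using the past and the hired worker's message.

3) *Stage III. Verification.* Everyone observes $y^t\in[K]^m$. The platform reads all messages and may publish any information it has.

A mechanism may use any message space and any randomized, history-dependent rules. Stage II gives hiring its meaning: only the hired worker's current message can inform the current prediction.

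### B. Dynamic Bayesian Game Formulation

Each worker maximizes the expected number of slots in which he is hired. As in [5], [7], workers regard different slots as independent.

A *prior of worker $i$* is a finitely supported distribution of $(y^t,b_1^t,\dots,b_N^t)_{t\le T}$ under which slots are independent and $y^t$ has conditional law $b_i^t$ given $b_i^t$. The other workers' beliefs may be correlated with $y^t$ in any way. A *common prior* is a prior of every worker. An *equilibrium* is a Bayes–Nash equilibrium under a common prior.

**Definition 1 (Truthfulness).** A mechanism is truthful if, for every worker and every prior of his, reporting his beliefs is optimal among all adaptive strategies when the others report theirs.

As in [2]–[5], performance is measured on worst-case sequences and against true beliefs. An *instance* is a fixed sequence of outcomes and beliefs.

**Definition 2 (Regret).** Given a mechanism and the workers' strategies, the $c$-regret on an instance is
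$$R_c(T)=\mathbb E\sum_{t=1}^T\ell(q^t,y^t)-c\min_i\sum_{t=1}^T\ell(b_i^t,y^t).$$
Ratio $c$ is achieved if $R_c(T)\le o(T)$ uniformly over instances. Ratio $1$ means vanishing regret.

## IV. Benchmark Schemes

Two natural schemes reduce the absolute loss to a proper one. In this section $m=1$, $K=N=2$, and reports are truthful.

### A. Benchmark 1: Rounding

This scheme predicts the outcome that the hired worker considers most likely. It also describes what happens if workers minimize their reported absolute loss, since they then report point masses.

**Lemma 1.** *Whatever the hiring rule, Benchmark 1 achieves no ratio below $2$.*

*Proof.* Let both workers always give probability $\frac12-\epsilon$ to the outcome that occurs. The platform loses $1$ per slot, and each worker loses $\frac12+\epsilon$. $\square$

### B. Benchmark 2: Quadratic Scoring

This scheme hires so that the hired workers' reports have vanishing regret in the squared loss.

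**Lemma 2.** *Whatever the prediction rule, Benchmark 2 achieves no ratio below $2$.*

*Proof.* Let the outcomes be fair coins. Worker 1 always believes $\frac12$. Worker 2 is always certain, and is wrong independently with probability $\frac14+\epsilon$. Their expected squared losses per slot are $\frac14$ and $\frac14+\epsilon$, so worker 2 is hired $o(T)$ times in expectation. The platform's expected absolute loss is then at least $T/2-o(T)$, while worker 2's is $(\frac14+\epsilon)T$. $\square$

## V. Optimal Truthful Mechanism Design and Analysis

We define the mechanism generally enough to serve Section VI as well. Each worker has a weight $w_i$ and an account $D_i$, which determines the score applied to him.

**Definition 3 (Audited Affine-Weight Mechanism).** Fix a step size $\alpha\in(0,\frac12]$, a rule for updating an account from a report and an outcome, and scores $s_D$ with values in $[0,C]$ such that
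$$\text{each }s_D\text{ is proper, and }s_D(b,b)\text{ does not depend on }D.\tag{1}$$
Start with $w_i^1=1$ and $D_i^1=0$, and write $s_i^t=s_{D_i^t}(r_i^t,y^t)$.

- In Stage I, hire worker $i$ with probability $\pi_i^t=w_i^t/\sum_kw_k^t$.
- In Stage III, draw a worker $J_t$ uniformly. Multiply his weight by $1-\alpha$ with probability $s_{J_t}^t/C$, and update his account. Leave all other weights and accounts unchanged.

Averaged over the platform's coins, the new weight is $w_i^t(1-\frac{\alpha}{NC}s_i^t)$. This is the affine update of [1] with a general score.

**Proposition 1.** *The mechanism in Definition 3 is truthful. On every instance and for every worker $k$,*
$$\mathbb E\sum_{t}\sum_i\pi_i^ts_i^t\le\mathbb E\sum_ts_k^t+\alpha CT+\frac{CN\ln N}{\alpha}.\tag{2}$$

Appendix A contains the proof. It remains to choose the score. It must be large enough to pay for the platform's predictions, and small enough to be compared with the benchmark.

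**Definition 4 (Feasibility).** A continuous function $\kappa:\Delta^m\times[K]^m\to[0,\infty)$ is feasible if some proper score $s$ satisfies
$$s(b,b)\ge H(b)\quad\text{and}\quad s(b,y)\le\kappa(b,y)\qquad\text{for all }b,y.\tag{3}$$

This static condition constrains every dynamic mechanism.

**Proposition 2.** *Let $m\ge1$, and suppose that $\kappa$ is not feasible. Then there is $\gamma>0$ such that, for all $N$ and $T$, some common prior has the following property. For every mechanism and every equilibrium under that prior, some instance in the prior's support satisfies*
$$\mathbb E\sum_t\ell(q^t,y^t)\ge\min_i\sum_t\kappa(b_i^t,y^t)+\Big(\gamma-\frac1N\Big)T.$$

The proof, in Appendix B, constructs a miscalibrated worker with small $\kappa$ whom no equilibrium hires more often than an ordinary calibrated worker. Truthful reporting in a truthful mechanism is one such equilibrium. We can now answer Q1.

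**Theorem 1.** *Let $m=1$ and $c\ge1$.*

*(a) If $c\ell$ is feasible, a truthful mechanism has $R_c(T)\le2c\sqrt{NT\ln N}$ on every instance.*

*(b) If $c\ell$ is not feasible, there is $\gamma>0$ such that the following holds for all $N\ge2/\gamma$ and all $T$. Under some common prior, every equilibrium of every mechanism has $R_c(T)\ge\gamma T/2$ on some instance.*

*Proof.* Part (b) is Proposition 2 with $\kappa=c\ell$.

For (a), take $s$ as in (3). Let $\mathcal L\subset[0,1]^K$ be the convex hull of the vectors $\ell(q,\cdot)$. It is compact, and its points are the expected loss vectors of randomized predictions. For each report $r$, the minimax theorem gives
$$\min_{a\in\mathcal L}\max_y\,[a(y)-s(r,y)]=\max_{b\in\Delta}\,[H(b)-s(r,b)]\le\max_{b\in\Delta}\,[H(b)-s(b,b)]\le0.$$
So some $a_r\in\mathcal L$ satisfies
$$0\le a_r(y)\le s(r,y)\le c\,\ell(r,y)\qquad\text{for all }y.\tag{4}$$

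Run Definition 3 with the single score $s$ and $C=c$. When the hired worker reports $r$, use the prediction $a_r$. By (4) and (2),
$$R_c(T)\le\alpha cT+\frac{cN\ln N}{\alpha}.$$
Take $\alpha=\sqrt{N\ln N/T}$. If this exceeds $\frac12$, the claimed bound exceeds $T$ and holds for any step size. $\square$

Thus richer messages, longer memory and untruthful equilibria never improve the ratio.

Call $\ell$ *admissible* if no vector $\ell(q,\cdot)$ is coordinatewise at least a different point of $\mathcal L$. This excludes only losses with predictions that can be improved at no cost.

**Corollary 1.** *Let $m=1$, and let $\ell$ be admissible. Vanishing regret is achievable for all $N$ if and only if $\ell$ is proper.*

*Proof.* If $\ell$ is proper, then $s=\ell$ satisfies (3) with $\kappa=\ell$. Conversely, if $\ell$ is feasible, then (4) with $c=1$ and admissibility force $a_r=s(r,\cdot)=\ell(r,\cdot)$. So $\ell$ is proper. $\square$

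For the absolute loss, we can solve (3) exactly.

**Theorem 2.** *For the absolute loss with $m=1$ and any $K\ge2$, the function $c\ell$ is feasible if and only if $c\ge1/\ln2$.*

The optimal score is as follows. Given a report $r$, label the outcomes so that $r(1)\ge\dots\ge r(K)$. Put $u_k=r(1)+\dots+r(k)$ and $\rho_k=u_{k-1}/u_k$, with $u_0=0$. Then
$$s(r,k)=\frac1{\ln2}\Big[\rho_k+\sum_{l>k}(\rho_l-1-\ln\rho_l)\Big].\tag{5}$$
Appendix C proves the theorem.

## VI. Extension to Batched Verification

Now let $m$ be large. Fix a prediction $q^*(r)$ that minimizes $\ell(\cdot,r)$ prompt by prompt, and put
$$\ell^*(r,y)=\ell(q^*(r),y),\qquad X(r,y)=\ell^*(r,y)-\ell(r,y)\in[-1,1].$$
The score $\ell^*$ is proper, but it may overcharge a miscalibrated worker relative to the benchmark $\ell$. Let $D\ge0$ record how much less than $\ell$ he has been charged so far. Ideally we would charge him and update his account by
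$$\hat s_D=\min\{\ell^*,\ell+D\}=\ell^*-(X-D)_+,\qquad D^+=D+\ell-\hat s_D=(D-X)_+.\tag{6}$$
However, the refund $(X-D)_+$ is convex. Like the exponential update analyzed in [1], it rewards variance and destroys truthfulness.

### A. A Refund Built from Affine Factors

We write an approximation of the refund as a mixture of exponentials $e^{\mathrm i\omega x}$, and replace each exponential by a product of affine factors.

**Lemma 3.** *For every $a\ge0$, there is a real polynomial $P_a(\xi_1,\dots,\xi_m)$, affine in each variable, such that $P_a(0)=0$ and*
$$(x-a)_+-16\le P_a(\xi)\le(x-a)_++4\|\xi\|_2^2$$
*whenever $\|\xi\|_2\le1$, where $x=\sum_j\xi_j$.*

*Proof.* Let
$$f(z)=\frac z2+\frac1\pi\int_0^1\frac{1-\cos\omega z}{\omega^2}\,d\omega.$$
With upper limit $\infty$, this expression equals $z_+$. Hence $z_+-\frac2\pi\le f(z)\le z_+$. We also have $|f''|\le\frac1\pi$ and
$$\lambda:=f'(-a)=\frac12-\frac1\pi\int_0^a\frac{\sin t}{t}\,dt\in\Big[-\frac12,\frac12\Big].$$

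Put $\varphi_0(x)=f(x-a)-f(-a)-\lambda\sin x$. For all $x$,
$$|\varphi_0(x)-(x-a)_+|\le\tfrac2\pi+\tfrac12<1.2.$$
For $|x|\le1$, Taylor's theorem gives $|\varphi_0(x)|\le\frac{x^2}{2\pi}+\frac{|x|^3}{12}\le\frac{x^2}4$. Moreover,
$$0.15\min\{x^2,1\}\le1-\frac{\sin x}x\le1.32.$$
So $\varphi(x)=\varphi_0(x)-8(1-\frac{\sin x}{x})$ satisfies
$$(x-a)_+-12\le\varphi(x)\le(x-a)_+.\tag{7}$$

Now let $W_\omega=\prod_j(1+\mathrm i\omega\xi_j)$, and define
$$P_a(\xi)=\frac x2+\frac1\pi\int_0^1\frac{\operatorname{Re}[e^{-\mathrm i\omega a}(1-W_\omega)]}{\omega^2}\,d\omega-\lambda\operatorname{Im}W_1-8\int_0^1\operatorname{Re}(1-W_\omega)\,d\omega.$$
As a polynomial in $\xi$, the first numerator has coefficients of order $\omega^2$ near $\omega=0$, so the integral converges. Thus $P_a$ is affine in each variable and vanishes at $0$.

Replacing $W_\omega$ by $e^{\mathrm i\omega x}$ in this formula gives exactly $\varphi(x)$. We have $|1+\mathrm iz-e^{\mathrm iz}|\le z^2/2$ for real $z$, and every partial product of $W_\omega$ has modulus at most $e^{1/2}<2$. Exchanging one factor at a time therefore gives $|W_\omega-e^{\mathrm i\omega x}|\le\omega^2\|\xi\|_2^2$. Consequently,
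$$|P_a(\xi)-\varphi(x)|\le\Big(\frac1\pi+\frac12+\frac83\Big)\|\xi\|_2^2\le4\|\xi\|_2^2.$$
Together with (7), this proves the lemma. $\square$

### B. Mechanism Design and Analysis

Let $\varepsilon=2\sqrt{K/m}$. For a report $r$, write $X=\frac1m\sum_jX_j(y_j)$, where $X_j\in[-1,1]$ is the contribution of prompt $j$. Since $\ell^*(r,r)=H(r)$, we have $X(r,r)\le0$. Define
$$\xi_j=\frac{X_j(y_j)-\mathbb E_{r_j}X_j}{\varepsilon m},\qquad a=\frac{D-X(r,r)}{\varepsilon}\ge0,\qquad Q(r,y)=\frac1m\sum_j\|r_j-e_{y_j}\|_2^2,$$
where $e_k$ is the point mass at $k$. Then $0\le Q\le2$, and
$$\|\xi\|_2^2\le\frac1K,\qquad\varepsilon\Big(\sum_j\xi_j-a\Big)=X-D.\tag{8}$$

**Definition 5 (Batched Refund Mechanism).** Fix $M>0$. Run Definition 3 with $C=1+20\varepsilon$, the account rule $D\mapsto(D-X)_+$, and the scores
$$s_D(r,y)=\ell^*(r,y)-\varepsilon P_a(\xi)+\varepsilon Q(r,y)+2\varepsilon.$$
If the hired worker has account $D$ and reports $r$, predict $r$ with probability $\theta(D)=(1-D/M)_+$. Otherwise predict $q^*(r)$.

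**Proposition 3.** *These scores satisfy (1), and $\hat s_D\le s_D\le\hat s_D+20\varepsilon$. In particular, they lie in $[0,C]$ and the mechanism is truthful.*

*Proof.* By Lemma 3 and (8),
$$(X-D)_+-16\varepsilon\le\varepsilon P_a(\xi)\le(X-D)_++2\varepsilon.$$
This gives the two bounds.

Let the belief be $b$, and put $v=\frac1m\sum_j\|b_j-r_j\|_2^2$, so that $Q(r,b)=Q(b,b)+v$. Let $\bar\xi=\mathbb E_b\,\xi$. Then $\|\bar\xi\|_2\le1$. By Cauchy–Schwarz, $|\bar\xi_j|\le\sqrt K\|b_j-r_j\|_2/(\varepsilon m)$, so $\|\bar\xi\|_2^2\le v/4$.

The $\xi_j$ are independent under $b$, and $P_a$ is affine in each of them. Therefore
$$\varepsilon\,\mathbb E_bP_a(\xi)=\varepsilon P_a(\bar\xi)\le(X(r,b)-D)_++\varepsilon v\le\ell^*(r,b)-H(b)+\varepsilon v.$$
The last step uses $D\geq0$, $\ell(r,b)\ge H(b)$ and $\ell^*(r,b)\ge H(b)$. It follows that
$$s_D(r,b)\ge H(b)+\varepsilon Q(b,b)+2\varepsilon.$$
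At $r=b$ we have $\bar\xi=0$, so equality holds. The right-hand side does not depend on $D$. $\square$

The next two theorems answer Q2.

**Theorem 3.** *For every loss $\ell$, the mechanism in Definition 5 with $\alpha=\min\{\frac12,(N\ln N/T)^{2/3}\}$ and $M=\alpha^{-1/2}$ satisfies, on every instance,*
$$R_1(T)\le40\,T\sqrt{K/m}+7(N\ln N)^{1/3}T^{2/3}.$$

**Theorem 4.** *Consider the absolute loss with any $K$, $m$, $T$ and $N\ge100\sqrt m$. Under some common prior, every equilibrium of every mechanism has $R_1(T)\ge T/(100\sqrt m)$ on some instance.*

The proofs are in Appendices D and E. For fixed $K$ and sufficiently many workers, the optimal long-run regret per prompt under the absolute loss is therefore $\Theta(1/\sqrt m)$.

Suppose the platform has $n=mT$ prompts in total and controls when outcomes become known. For fixed $N$ and $K$, batches of size about $n^{2/5}$ give regret $\mathcal O(n^{-1/5})$ per prompt for every loss. With immediate verification, Corollary 1 rules out vanishing regret for every admissible improper loss.

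## VII. Conclusion

We have determined what a platform can learn from forward-looking workers when its loss is not proper. Under immediate verification, affine weights with the best proper score achieve the optimal ratio among all mechanisms. Under batched verification, products of affine factors give an exactly truthful refund, and the cost of incentives falls at the optimal rate $1/\sqrt m$.

Our lower bounds require sufficiently many workers, and the batched mechanism requires each worker to regard the prompts in a slot as independent. The best ratio for small $N$, the dependence on $K$ in Theorem 3, and the optimal $o(T)$ terms remain open.

## Appendix A: Proof of Proposition 1

*Truthfulness.* Fix worker $i$ and a prior of his, and let him observe all weights and accounts. We show by backward induction that his optimal expected number of hires from slot $t$ onward:

- is attained by truthful reporting;
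- is a function $V_t(w,D_{-i})$ that does not depend on $D_i$;
- is nondecreasing in $w_i$.

These claims hold for $V_{T+1}=0$. In slot $t$, his hiring probability is nondecreasing in $w_i$ and does not depend on his report.

If $J_t\ne i$, the law of the update does not depend on his report, on $w_i$, or on $D_i$.

If $J_t=i$, let $w'$ be $w$ with $w_i$ multiplied by $1-\alpha$. With belief $b$ and report $r$, his continuation value is
$$\Big(1-\frac{s_{D_i}(r,b)}C\Big)V_{t+1}(w,D_{-i})+\frac{s_{D_i}(r,b)}C\,V_{t+1}(w',D_{-i}).$$
Here we used that slots are independent and that no other worker's state changes. Since $V_{t+1}(w',D_{-i})\le V_{t+1}(w,D_{-i})$, properness makes $r=b$ optimal. By (1), the resulting value does not depend on $D_i$. It is also nondecreasing in $w_i$. This completes the induction.

*Regret.* Let $Z^t=\sum_iw_i^t$. A penalty in slot $t$ multiplies $Z^t$ by $1-\alpha\pi_{J_t}^t$. Hence
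$$\mathbb E\ln Z^{T+1}\le\ln N-\frac{\alpha}{NC}\,\mathbb E\sum_t\sum_i\pi_i^ts_i^t.$$
Since $\ln(1-\alpha)\ge-\alpha-\alpha^2$, we also have
$$\mathbb E\ln Z^{T+1}\ge\mathbb E\ln w_k^{T+1}\ge-\frac{\alpha+\alpha^2}{NC}\,\mathbb E\sum_ts_k^t.$$
Combining these bounds and using $s_k^t\le C$ gives (2). $\square$

## Appendix B: Proof of Proposition 2

*Step 1: Reduction to finitely many beliefs.* Consider finite sets $F$ of full-support beliefs that contain the uniform belief $b^\circ$. We claim that, for some such $F$, properness and (3) cannot both hold on $F$.

Suppose otherwise, and let $\bar\kappa=\max\kappa$. Any solution on such an $F$ has $s\le\bar\kappa$ and $s(b,b^\circ)\ge s(b^\circ,b^\circ)\ge0$. So its values lie in $[-K^m\bar\kappa,\bar\kappa]$. By Tychonoff's theorem, there is a bounded solution on the set of all full-support beliefs.

For any other belief $b$, choose full-support beliefs $b^{(n)}\to b$ along which $s(b^{(n)},\cdot)$ converges, and let $s(b,\cdot)$ be the limit. Since $H$ and $\kappa$ are continuous, all constraints pass to the limit. Then $\kappa$ is feasible, a contradiction.

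*Step 2: A dual certificate.* Fix $F$ as in Step 1. By Farkas' lemma, there are $\mu(b)\ge0$ and $\nu(b,y)\ge0$ such that, writing $\mu(b,y)=\mu(b)b(y)$,
$$\sum_{b,y}\nu(b,y)s(b,y)\ge\sum_{b,y}\mu(b,y)s(b,y)\quad\text{for every }s\text{ proper on }F,\tag{9}$$
$$\gamma:=\sum_b\mu(b)H(b)-\sum_{b,y}\nu(b,y)\kappa(b,y)>0.\tag{10}$$
The scores $\pm\mathbf 1\{y=y_0\}$ are proper, so $\mu$ and $\nu$ have the same $y$-marginal.

Add a small $\eta>0$ to each $\mu(b)$, and add $\eta\,b(y)$ to each $\nu(b,y)$. This preserves (9) and the strict inequality in (10). After rescaling, both are probability distributions with full support on $F\times[K]^m$. Let $\gamma$ denote the resulting gap.

*Step 3: The prior.* Let $\mathsf P$ be the following law for one slot. Draw $y$ from the common marginal, and then draw the $N$ beliefs independently from $\mu(\cdot\mid y)$. Each pair $(b_i,y)$ has law $\mu$, so $\mathsf P^T$ is a common prior.

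Fix a mechanism and an equilibrium under $\mathsf P^T$. Let $U_i(z)$ be the expected number of hires of worker $i$ on instance $z$. Choose $i$ with $\mathbb E_{\mathsf P^T}U_i\le T/N$.

Let $\mathsf Q$ be the one-slot law in which $(b_i,y)\sim\nu$ and the other beliefs are drawn given $y$ as before. We claim that
$$\mathbb E_{\mathsf Q^T}U_i\le\mathbb E_{\mathsf P^T}U_i.\tag{11}$$

*Step 4: Changing one slot at a time.* Fix a slot $t$ and a record $h=(b_i^\tau,y^\tau)_{\tau<t}$. Let $g_h(b,y)$ be the conditional expectation of $U_i$ under $\mathsf P^T$, given $h$ and $(b_i^t,y^t)=(b,y)$.

Consider the following deviation. If his record is $h$ and $b_i^t=b$, worker $i$ follows his equilibrium strategy from then on as though $b_i^t$ had been $b'\in F$. Play before slot $t$ does not depend on $b_i^t$, and the others' beliefs are independent of $b_i^t$ given $y^t$. So the deviation changes his payoff by
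$$\mathsf P^T(h)\,\mu(b)\sum_yb(y)\,[g_h(b',y)-g_h(b,y)].$$
In equilibrium this is at most $0$, and $\mathsf P^T(h)\mu(b)>0$. Hence $-g_h$ is proper on $F$, and (9) gives $\mathbb E_\nu g_h\le\mathbb E_\mu g_h$.

Given $h$, the other workers' past beliefs have the same law under $\mathsf Q$ as under $\mathsf P$. Averaging over $h\sim\nu^{t-1}$ therefore gives
$$\mathbb E_{\mathsf Q^t\times\mathsf P^{T-t}}U_i\le\mathbb E_{\mathsf Q^{t-1}\times\mathsf P^{T-t+1}}U_i.$$
Chaining these inequalities over $t$ proves (11).

*Step 5: The platform's loss.* Draw the instance from $\mathsf Q^T$. For $k\ne i$, the pair $(b_k^t,y^t)$ has law $\mu$ and is independent of the past and of $I_t$. If $I_t=k$, the prediction depends only on the past, on $b_k^t$ and on independent coins. Its conditional expected loss is thus at least $\mathbb E_\mu H$.

By (11), (10) and $H\le1$, the platform's expected total loss is at least
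$$\Big(1-\frac1N\Big)T\,\mathbb E_\mu H\ge T\,\mathbb E_\nu\kappa+\Big(\gamma-\frac1N\Big)T.$$
Since $T\,\mathbb E_\nu\kappa=\mathbb E_{\mathsf Q^T}\sum_t\kappa(b_i^t,y^t)$, some instance satisfies the claim. The laws $\mathsf Q^T$ and $\mathsf P^T$ have the same support. $\square$

## Appendix C: Proof of Theorem 2

For the absolute loss, $H(b)=1-\max_yb(y)$.

*Necessity.* Let the proper score $s$ satisfy (3) with $\kappa=c\ell$. For $x\in[0,1]$, put $b_x=(1,x,0,\dots,0)/(1+x)$ and $g(x)=s(b_x,1)+x\,s(b_x,2)$. For $x'>x$, properness at $b_{x'}$ gives
$$g(x')\le g(x)+(x'-x)\,s(b_x,2)\le g(x)+c\,\frac{x'-x}{1+x}.$$
Also $g(0)\le c\,\ell(b_0,1)=0$. Summing over finer and finer partitions of $[0,1]$ gives $g(1)\le c\ln2$. But $g(1)\ge2H(b_1)=1$, so $c\ge1/\ln2$.

*Sufficiency.* Let $\tilde s=s\ln2$, with $s$ as in (5). For a belief $b$ and an ordering $\sigma$ of the outcomes, let $v_0=0,v_1,\dots,v_K$ be the partial sums of $b$ in that order. Define
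$$G_\sigma(b)=\sum_{l=1}^Kv_{l-1}\ln\frac{v_l}{v_{l-1}},$$
where terms with $v_{l-1}=0$ are zero. Let $G(b)$ be the value for a decreasing order of $b$.

*Step 1: $G_\sigma\ge G$.* Swapping the outcomes in positions $l$ and $l+1$ changes only $v_l$. With $A=v_{l-1}$ and $B=v_{l+1}$, the two affected terms sum to $\psi(v_l)$, where
$$\psi(z)=A\ln(z/A)+z\ln(B/z).$$
We have $\psi(A)=\psi(B)$, so the convex function $\psi'(z)=A/z+\ln(B/z)-1$ has mean zero on $[A,B]$. Its mean on any concentric subinterval is then at most zero. The two possible values of $v_l$ are symmetric about $(A+B)/2$, so putting the larger probability first does not increase $\psi$. Sorting by adjacent swaps proves the claim.

*Step 2: Properness.* Let $\sigma$ be the order used for $r$. Collecting terms in (5) gives
$$\tilde s(r,b)=\sum_{l\ge2}\big[\rho_lv_l-(1+\ln\rho_l)v_{l-1}\big].$$
Apply $\ln z\le z-1$ at $z=\rho_lv_l/v_{l-1}$. This shows that term $l$ is at least $v_{l-1}\ln(v_l/v_{l-1})$, which is also true when $v_{l-1}=0$. Equality holds if $b=r$. Hence
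$$\tilde s(r,b)\ge G_\sigma(b)\ge G(b)=\tilde s(b,b).$$

*Step 3: The lower bound in (3).* In decreasing order, $b(l)\le v_{l-1}$ for $l\ge2$. Since $\ln(1+z)\ge z\ln2$ on $[0,1]$,
$$G(b)\ge\ln2\sum_{l\ge2}b(l)=H(b)\ln2.$$

*Step 4: The upper bound in (3).* Using $\rho_k=1-r(k)/u_k$ and $r(k)\ge r(l)$ for $l>k$,
$$1-r(k)-\rho_k=r(k)\Big(\frac1{u_k}-1\Big)=\sum_{l>k}\frac{r(k)r(l)}{u_{l-1}u_l}\ge\sum_{l>k}\frac{(1-\rho_l)^2}{\rho_l}\ge\sum_{l>k}(\rho_l-1-\ln\rho_l).$$
The last step is $\ln(1/\rho)\le1/\rho-1$. Thus $\tilde s\le\ell$, that is, $s\le\ell/\ln2$. $\square$

## Appendix D: Proof of Theorem 3

The claimed bound exceeds $T$ if $20\varepsilon>1$ or $(N\ln N/T)^{2/3}>\frac12$. So assume that $C\le2$ and $\alpha=(N\ln N/T)^{2/3}$.

Let $\hat s_i^t$ be the ideal charge (6) of worker $i$ in slot $t$. Let $L_i^t=\ell^*-\theta(D_i^t)X$, evaluated at $(b_i^t,y^t)$, be the platform's expected loss if it hires him.

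*Step 1: Charges are bounded by the benchmark.* Worker $k$'s account is updated with probability $1/N$ in each slot. By (6),
$$\mathbb E\sum_t[\ell(b_k^t,y^t)-\hat s_k^t]=N\,\mathbb ED_k^{T+1}\ge0.$$
With Proposition 3 and (2), this gives
$$\mathbb E\sum_t\sum_i\pi_i^t\hat s_i^t\le\min_k\sum_t\ell(b_k^t,y^t)+20\varepsilon T+2\alpha T+\frac{2N\ln N}\alpha.\tag{12}$$

*Step 2: Losses are bounded by charges and a potential.* From (6),
$$L-\hat s_D=\theta(D)(D^+-D)+(1-\theta(D))(X-D)_+.$$
The second term is at most $\frac DM(1-D)_+\le\frac1{4M}$.

Let $\Phi(D)=\int_0^D\theta(z)\,dz\in[0,M/2]$. Since $\theta$ is $\frac1M$-Lipschitz and $|D^+-D|\le1$, the first term is at most $\Phi(D^+)-\Phi(D)+\frac1{2M}$. Writing $\Phi_i^t=\Phi(D_i^t)$ and again using the update probability $1/N$, we obtain
$$\mathbb E\sum_t\sum_i\pi_i^t(L_i^t-\hat s_i^t)\le\frac TM+N\,\mathbb E\sum_t\sum_i\pi_i^t(\Phi_i^{t+1}-\Phi_i^t).\tag{13}$$

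*Step 3: Summation by parts.* Since $\Phi_i^1=0$, the last double sum equals
$$\sum_i\pi_i^{T+1}\Phi_i^{T+1}+\sum_t\sum_i(\pi_i^t-\pi_i^{t+1})\Phi_i^{t+1}.$$
In slot $t$, only the probability of worker $J_t$ can fall. It falls by at most $\alpha\pi_{J_t}^t$, whose expectation is $\alpha/N$. So the right-hand side of (13) is at most
$$\frac TM+\frac{NM}2+\frac{\alpha MT}2.$$

Finally, put $\Psi=(N\ln N)^{1/3}T^{2/3}=\sqrt\alpha\,T=N\ln N/\alpha$. Then $T/M=\alpha MT=\Psi$, $NM/2\le\Psi$ and $\alpha T\le\Psi$. Adding (12) and (13) gives $R_1(T)\le20\varepsilon T+7\Psi$. $\square$

## Appendix E: Proof of Theorem 4

Let $d=1/(4\sqrt m)$ and $\delta=d/12$. We show that $\ell+\delta$ is not feasible. Proposition 2 then gives
$$R_1(T)\ge\Big(\frac1{48\sqrt m}-\frac1N\Big)T\ge\frac T{100\sqrt m}.$$

Suppose that a proper score $s$ satisfies (3) with $\kappa=\ell+\delta$. Identify $p\in[\frac12,1]$ with the belief that each prompt has outcome 1 with probability $p$ and outcome 2 otherwise. For such beliefs,
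$$H(p)=1-p,\qquad\ell(r,p)=\tfrac12-2(r-\tfrac12)(p-\tfrac12).$$

Fix $r=\frac12+d$, and let $Z(y)=\ell(r,y)+\delta-s(r,y)\ge0$. Since $s(r,p)\ge s(p,p)\ge1-p$,
$$\mathbb E_pZ\le\delta+p-\tfrac12.\tag{14}$$
Since $s(r,r)\le s(1,r)\le1-r+\delta$,
$$\mathbb E_rZ\ge d-2d^2\ge d/2.\tag{15}$$

Let $p'=r^2/(r^2+(1-r)^2)\in[\frac12,\frac12+2d]$. For every $y\in\{1,2\}^m$,
$$\Pr\nolimits_r(y)^2=(1+4d^2)^m\,\Pr\nolimits_{1/2}(y)\,\Pr\nolimits_{p'}(y).$$
By (15), Cauchy–Schwarz and (14),
$$\frac{d^2}4\le(\mathbb E_rZ)^2\le(1+4d^2)^m\,\mathbb E_{1/2}Z\cdot\mathbb E_{p'}Z\le e^{1/4}\delta(\delta+2d)<0.23\,d^2.$$
This is a contradiction. $\square$

## References

[1] S. Hao and L. Duan, "Truthful online preference aggregation for LLM fine-tuning in mobile crowdsourcing," arXiv:2605.24052, 2026.

[2] T. Roughgarden and O. Schrijvers, "Online prediction with selfish experts," in *Proc. NeurIPS*, 2017.

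[3] R. Freeman, D. M. Pennock, C. Podimata, and J. Wortman Vaughan, "No-regret and incentive-compatible online learning," in *Proc. ICML*, 2020.

[4] R. Frongillo, R. Gomez, A. Thilagar, and B. Waggoner, "Efficient competitions and online learning with strategic forecasters," in *Proc. ACM EC*, 2021.

[5] J. Komiyama, N. A. Mehta, and A. Mortazavi, "No-regret incentive-compatible online learning under exact truthfulness with non-myopic experts," arXiv:2502.11483, 2025.

[6] N. Cesa-Bianchi, Y. Mansour, and G. Stoltz, "Improved second-order bounds for prediction with expert advice," *Machine Learning*, vol. 66, 2007.

[7] J. Witkowski, R. Freeman, J. Wortman Vaughan, D. M. Pennock, and A. Krause, "Incentive-compatible forecasting competitions," *Management Science*, vol. 69, 2023.

[8] J. Hartline, L. Hu, and Y. Wu, "A perfectly truthful calibration measure," arXiv preprint, 2025.

[9] A. Gokul, J. Hartline, L. Hu, J. Ullman, and Y. Wu, "Truthful calibration measures for sequential prediction," arXiv:2608.21348, 2026.

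[10] L. J. Savage, "Elicitation of personal probabilities and expectations," *J. Amer. Statist. Assoc.*, vol. 66, 1971.

[11] R. B. Myerson, "Optimal auction design," *Math. Oper. Res.*, vol. 6, 1981.

[12] O. Lepski, A. Nemirovski, and V. Spokoiny, "On estimation of the $L_r$ norm of a regression function," *Probab. Theory Related Fields*, vol. 113, 1999.

[13] S. Chassang, "Calibrated incentive contracts," *Econometrica*, vol. 81, 2013.

[14] M. Kapralov and R. Panigrahy, "Prediction strategies without loss," in *Proc. NeurIPS*, 2011.
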